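# Wilks' test of multivariate independence beyond finite variances: validity, Chernoff-Savage and Hodges-Lehmann results

Claude

*Autonomous unpublished manuscript*

**Abstract:** For marginals that give no mass to hyperplanes, we obtain a condition under which Wilks' statistic is asymptotically chi-square under independence. The condition is also necessary, unless one marginal has all its moments and a Gaussian kurtosis. For elliptical marginals the characterization is complete. We then compare rank tests with the exact-level Wilks test against Konijn alternatives, for elliptical marginals with finite Fisher information, a common scale, and a tail index in $(1,2]$. The Chernoff-Savage and Hodges-Lehmann bounds of Hallin and Paindaveine (2008) are multiplied by an explicit tail factor, which equals one precisely when the chi-square approximation is valid. For tail indices in $(1,2)$, the van der Waerden and Wilcoxon tests have Pitman efficiency zero with respect to Wilks' test.

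## 1. Introduction

### 1.1. The null distribution of Wilks' statistic

Wilks [20]'s test of independence between a $p$-vector and a $q$-vector is routinely applied to non-Gaussian data, with chi-square critical values. For $p=q=1$, it is Pearson's correlation test. Hallin and Paindaveine [9] point out that finite variances are enough to justify this practice, although fourth moments had been required by earlier authors. This leaves open the question of what is necessary.

For Student's statistic, the corresponding question was settled by Giné, Götze and Mason [8]: the limit is standard normal iff the observations are centred and belong to the domain of attraction of the normal law. For correlations, the closest results we know of concern particular domains of attraction. Maller [15] shows that normal attraction is preserved under independent products. Davis and Resnick [3, 4] obtain the limits of sample autocorrelations under infinite variance, and show that the usual root-$n$ normalization may be the wrong one. A necessary and sufficient condition is available for spectral statistics of high-dimensional correlation matrices with i.i.d. entries (Li, Pan, Xie and Zhou [14]), but not, to our knowledge, for the classical test.

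Proposition 1 provides such a condition, in arbitrary fixed dimensions and without symmetry, moment or regular variation assumptions. Necessity has one exception, which requires a marginal with Gaussian kurtosis and cannot be removed. For two independent copies of a continuous real variable $Y$, the result is that Pearson's test is asymptotically valid iff

$$
(1.1)\qquad \lim_{x\to\infty}\frac{L(x^2)}{L(x)}=1,
$$

where $L(x)=\mathrm E[Y^2;\,|Y|\le x]$. This is strictly weaker than a finite variance, and strictly stronger than normal attraction.

### 1.2. Chernoff-Savage and Hodges-Lehmann results

Extending Chernoff and Savage [1] and Hodges and Lehmann [10], Hallin and Paindaveine [9] bound from below the asymptotic relative efficiencies (AREs), with respect to Wilks' test, of the rank tests of Taskinen, Kankainen and Oja [19]. Their bound is $1$ for van der Waerden scores, and a constant $\Omega_{p,q}$ for Wilcoxon scores. Analogous bounds for ranks based on measure transportation are due to Deb, Bhattacharya and Sen [5] and Shi, Drton, Hallin and Han [18]. These comparisons all rely on contiguity and on the usual chi-square theory.

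In location problems, an infinite variance makes rank tests infinitely more efficient than Gaussian ones, and the tables in [9] suggest that heavy tails favor ranks here as well. We show that the opposite happens. For elliptical marginals with finite information, a common scale and a tail index $\nu\in(1,2]$, the ARE with respect to the exact-level Wilks test is the expression in [9] multiplied by a factor $v\in[0,1]$ that depends on the tails only. This factor is $1$ iff (1.1) holds, is $1/2$ for Student tails with two degrees of freedom, and is $0$ for $\nu<2$. In this setting, the condition that delimits the validity of Wilks' test thus also delimits the Chernoff-Savage property.

Le Cam's third lemma is not available under infinite variance. We replace it by an exchange argument (Lemma 4), which only requires a moment of order larger than one.

### 1.3. Outline of the paper

Section 2 introduces the tests and the tail factor. Section 3 determines when Wilks' test is valid. Local powers are computed in Section 4. Section 5 gives the sharp efficiency bounds, and a test that restores the dominance over Wilks' test. Section 6 states what remains open.

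## 2. Tests for multivariate independence

### 2.1. Wilks' test

Let $(\mathbf X_{1i},\mathbf X_{2i})$, $i=1,\dots,n$, be i.i.d. copies of $(\mathbf X_1,\mathbf X_2)$, with dimensions $p_1=p$ and $p_2=q$, and $n>p+q$. Throughout, the marginals give no mass to hyperplanes, matrix norms are Frobenius norms, and square roots are symmetric. Let $\mathbf S=(\mathbf S_{kl})$ be the partitioned sample covariance matrix, with divisor $n$, and put

$$
\mathbf a_{ki}:=(n\mathbf S_{kk})^{-1/2}(\mathbf X_{ki}-\bar{\mathbf X}_k),\qquad 
\mathbf W_n:=\sqrt n\sum_i\mathbf a_{1i}\mathbf a_{2i}' .
$$

Then $\sum_i\mathbf a_{ki}=\mathbf 0$ and $\sum_i\mathbf a_{ki}\mathbf a_{ki}'=\mathbf I$. Wilks' statistic is

$$
T_n:=-n\log\frac{|\mathbf S|}{|\mathbf S_{11}||\mathbf S_{22}|}=-n\log|\mathbf I-\mathbf W_n\mathbf W_n'/n|\ \ge\ \|\mathbf W_n\|^2,
$$

and $T_n=\|\mathbf W_n\|^2+o_P(1)$ whenever $\mathbf W_n=O_P(1)$. We say that Wilks' test is *valid* at a pair of marginals if $T_n$ converges in law to $\chi^2_{pq}$ under independence.

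The letter $\pi$ denotes a uniform random permutation, independent of the data. For fixed vectors $\mathbf x_i,\mathbf y_i$,

$$
(2.1)\qquad \mathrm E\Big\|\sum_i(\mathbf x_i-\bar{\mathbf x})(\mathbf y_{\pi(i)}-\bar{\mathbf y})'\Big\|^2=\frac1{n-1}\sum_i\|\mathbf x_i-\bar{\mathbf x}\|^2\sum_i\|\mathbf y_i-\bar{\mathbf y}\|^2 .
$$

In particular, $\mathrm E\|\mathbf W_n\|^2=pq\,n/(n-1)$ under independence, whatever the marginals.

Write $\mathbf X^+:=(1,\mathbf X')'$. The leverage $n^{-1}+\|\mathbf a_{ki}\|^2$ is the maximum over $\mathbf u$ of $(\mathbf u'\mathbf X^+_{ki})^2/\sum_j(\mathbf u'\mathbf X^+_{kj})^2$. Hence, if $\mathbf V_j=\mathbf C\mathbf X^+_{kj}$ for some nonzero matrix $\mathbf C$,

$$
(2.2)\qquad n^{-1}+\|\mathbf a_{ki}\|^2\ge\|\mathbf V_i\|^2\Big/\sum_j\|\mathbf V_j\|^2 .
$$

Efficiencies compare tests of the same level $\alpha\in(0,1)$. We therefore denote by $\phi_{\mathcal N}$ the test that rejects when $T_n$ exceeds the $(1-\alpha)$-quantile of its permutation distribution. This test has level $\alpha$ for all $n$ and all marginals. Our results on $\phi_{\mathcal N}$ also hold if the quantile of the true null distribution is used instead.

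### 2.2. Rank score tests

Let $K_1,K_2$ be continuous functions on $(0,1)$, with $|K_k(u)|\le C(1+|\log(1-u)|)$, normalized so that $\int_0^1K_k^2=p_k$. The van der Waerden score is the quantile function of $(\chi^2_{p_k})^{1/2}$, and the Wilcoxon score is $\sqrt{3p_k}\,u$.

Let $\hat{\boldsymbol\mu}_k$ and $\hat{\boldsymbol\Sigma}_k$ be affine-equivariant estimators of location and scatter, which are symmetric functions of $\mathbf X_{k1},\dots,\mathbf X_{kn}$. Put $\mathbf Z_{ki}:=\hat{\boldsymbol\Sigma}_k^{-1/2}(\mathbf X_{ki}-\hat{\boldsymbol\mu}_k)$, let $R_{ki}$ be the (mid)rank of $\|\mathbf Z_{ki}\|$, and define

$$
\hat{\mathbf A}_{ki}:=K_k\Big(\frac{R_{ki}}{n+1}\Big)\frac{\mathbf Z_{ki}}{\|\mathbf Z_{ki}\|},\qquad
\mathbf W^K_n:=\frac1{\sqrt n}\sum_i(\hat{\mathbf A}_{1i}-\mathrm{ave}_j\hat{\mathbf A}_{1j})(\hat{\mathbf A}_{2i}-\mathrm{ave}_j\hat{\mathbf A}_{2j})',
$$

with $\mathbf 0/0:=\mathbf 0$. The test $\phi_K$ rejects when $\|\mathbf W_n^K\|^2>\chi^2_{pq,1-\alpha}$. It is the test of [19] with centred scores. Centring is asymptotically immaterial under the assumptions of [19], and spares us any rate condition on the estimators.

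### 2.3. The tail factor

Let $\mathbf Y_1,\mathbf Y_2$ be independent, with the null marginal distributions, and put

$$
L_k(x):=p_k^{-1}\,\mathrm E[\|\mathbf Y_k\|^2;\ \|\mathbf Y_k\|\le x],\qquad L:=L_1 .
$$

The marginals have a *common scale* if $L_1(x)\sim L_2(x)$ as $x\to\infty$. They then have *tail index* $\nu\in(0,2]$ if $L$ is regularly varying with index $2-\nu$. Finite variances are included in the case $\nu=2$.

The following consequences are standard (Feller [7], Sections VIII.9 and XVII.5). Moments of order less than $\nu$ are finite, and $x^2\mathrm P[\|\mathbf Y_k\|>x]/L(x)\to p_k(2-\nu)/\nu$. If $\nu=2$, then $\mathrm E[\|\mathbf Y_k\|^4;\|\mathbf Y_k\|\le x]=o(x^2L(x))$. Finally, there is a sequence $b_n$, regularly varying with index $1/\nu$, such that $b_n^2\sim nL(b_n)$.

Let $\rho_{1n},\rho_{2n}$ be independent, with distribution functions $L_k(x)/L_k(b_n)$ on $[0,b_n]$. Define

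$$
(2.3)\qquad t_n:=\sqrt n\,L(b_n),\qquad \tau_n:=\rho_{1n}\rho_{2n}/t_n,\qquad v_n:=\mathrm P[\tau_n\le1].
$$

The *tail factor* is $v:=\lim v_n$, when this limit exists.

Under finite variances, $v=1$. If $\nu<2$, then $\rho_{kn}/b_n$ converges in law to a positive variable and $t_n\sim b_n^2/\sqrt n$, so that $v=0$. If $L(x)\sim c(\log x)^\kappa$ with $\kappa>0$, then $\log\rho_{kn}/\log t_n$ has limiting distribution function $x^\kappa$ on $[0,1]$, and

$$
(2.4)\qquad v=\int_0^1\kappa x^{\kappa-1}(1-x)^\kappa\,dx=\frac{\Gamma(1+\kappa)^2}{\Gamma(1+2\kappa)} .
$$

Standard multivariate Student marginals with two degrees of freedom correspond to $\kappa=1$.

## 3. The domain of validity of Wilks' test

In this section, $\mathbf X_1$ and $\mathbf X_2$ are independent. We need a population version of the leverages that does not involve moments. For $n>p_k+1$, the equation

$$
\mathbf B=n\,\mathrm E\Big[\frac{\mathbf X_k^+\mathbf X_k^{+\prime}}{1+\mathbf X_k^{+\prime}\mathbf B^{-1}\mathbf X_k^+}\Big]
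$$

has a unique positive definite solution $\mathbf B_{kn}$. Indeed, up to a scalar factor, it defines the Student M-functional of scatter with $n-p_k-1$ degrees of freedom. That functional exists and is unique at every law giving no mass to proper linear subspaces (Dudley, Sidenko and Wang [6]). Put

$$
\mathbf V_{kn}:=\mathbf B_{kn}^{-1/2}\mathbf X_k^+,\qquad H_{kn}:=\frac{\|\mathbf V_{kn}\|^2}{1+\|\mathbf V_{kn}\|^2},
$$

so that

$$
(3.1)\qquad n\,\mathrm E[(1-H_{kn})\mathbf V_{kn}\mathbf V_{kn}']=\mathbf I,\qquad n\,\mathrm EH_{kn}=p_k+1 .
$$

Our condition, which is affine-invariant, is

$$
(\mathrm L)\qquad \Lambda_n:=n^2\,\mathrm E\big[H_{1n}H_{2n}\min(1,nH_{1n}H_{2n})\big]\to0 .
$$

Call a law on $\mathbb R^k$ *mesokurtic* if it has moments of all orders and, once standardized to mean $\mathbf 0$ and covariance $\mathbf I$, satisfies $\mathrm E\|\mathbf X\|^4=k(k+2)$.

**Proposition 1.** *Let the marginals give no mass to hyperplanes.*

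*(i) If* (L) *holds, Wilks' test is valid.*

*(ii) If Wilks' test is valid and* (L) *fails, then one marginal has infinite variance and the other is mesokurtic. If the latter is elliptical, it is Gaussian.*

*(iii) For elliptical marginals, Wilks' test is valid iff* (L) *holds or one marginal is Gaussian.*

Thus (L) is necessary and sufficient whenever neither marginal is mesokurtic, and also whenever the two marginals coincide. The following special case is more explicit.

**Corollary 1.** *Assume that each marginal is univariate or spherical, and that they have a common scale. Then Wilks' test is valid iff (1.1) holds. If the marginals have a tail index, this is also equivalent to $v_n\to1$.*

The proofs require two lemmas. Given bounded sets $E_n\subset\mathbb R^{p_k}$, let $\boldsymbol\xi_{kn}$ be the vector obtained by conditioning $\mathbf X_k$ on $E_n$ and standardizing to mean $\mathbf 0$ and covariance $\mathbf I$. We call $(E_n)$ a *regular truncation* if

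$$
n\,\mathrm P[\mathbf X_k\notin E_n]\to0\qquad\text{and}\qquad \mathrm E\|\boldsymbol\xi_{kn}\|^4=o(n).
$$

The sample can then be coupled with a sample from the conditioned law, so that the two agree with probability tending to one. By Chebyshev's inequality, $n$ copies of $\boldsymbol\xi_{kn}$ have sample mean $O_P(n^{-1/2})$ and sample covariance $\mathbf I+o_P(1)$.

The role of negligible leverages goes back to Huber [12]. The first lemma is a version, adapted to our needs, of the results of Maller [16] on quadratic negligibility.

**Lemma 1.** *The following are equivalent: (a) $\max_i\|\mathbf a_{ki}\|\to0$ in probability; (b) $n\,\mathrm EH_{kn}^2\to0$; (c) the $k$th marginal has a regular truncation. In that case, $\{H_{kn}\le1/2\}$ is a regular truncation, on which $1+\|\boldsymbol\xi_{kn}\|^2\asymp nH_{kn}$ uniformly for large $n$.*

*Proof.* We drop the subscripts $k,n$, and write $\mathbf V_i,H_i$ for the values at the $i$th observation.

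Assume (a). Apply (2.2) to the largest $\|\mathbf V_i\|$, and use $\sum_j\|\mathbf V_j\|^2\le(1+\max_i\|\mathbf V_i\|^2)\sum_jH_j$. This gives

$$
\max_iH_i\le\big(n^{-1}+\max_i\|\mathbf a_i\|^2\big)\sum_jH_j=o_P(1),
$$

by (3.1). Hence $n\mathrm P[H>\epsilon]\to0$ for all $\epsilon>0$. Since $n\mathrm EH^2\le\epsilon(p_k+1)+n\mathrm P[H>\epsilon]$, (b) follows.

Assume (b), and let $E=\{H\le1/2\}$. Then $n\mathrm P[E^c]\to0$, and $H\le\|\mathbf V\|^2\le2H$ on $E$. By (3.1),

$$
\|n\mathrm E[\mathbf V\mathbf V';E]-\mathbf I\|\le n\mathrm E[H\|\mathbf V\|^2;E]+n\mathrm E[H;E^c]\le2n\mathrm EH^2\to0 .
$$

Therefore $1+\|\boldsymbol\xi\|^2=\mathbf V'(\mathrm E[\mathbf V\mathbf V'\,|\,E])^{-1}\mathbf V\sim n\|\mathbf V\|^2\asymp nH$, uniformly on $E$. In particular $\mathrm E\|\boldsymbol\xi\|^4=O(n^2\mathrm EH^2)=o(n)$, which gives (c).

Under (c), $\max_i\|\boldsymbol\xi_i\|^4\le\sum_i\|\boldsymbol\xi_i\|^4=o_P(n^2)$, and the sample covariance of the $\boldsymbol\xi_i$ tends to $\mathbf I$. This gives (a). □

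**Lemma 2.** *Assume that both marginals have regular truncations. Let $\ell_k\ge0$ be any functions of $\boldsymbol\xi_{kn}$ such that $1+\ell_k\asymp1+\|\boldsymbol\xi_{kn}\|^2$ uniformly. Then Wilks' test is valid iff*

$$
(3.2)\qquad \mathrm E\big[\ell_1\ell_2\min(1,\ell_1\ell_2/n)\big]\to0 .
$$

*Proof.* For fixed $C$, the region where $\|\boldsymbol\xi_{1n}\|\le C$ or $\|\boldsymbol\xi_{2n}\|\le C$ contributes $O(\mathrm E[\ell_1^2+\ell_2^2]/n)=o(1)$ to (3.2). For large $C$, we have $\ell_k\asymp\|\boldsymbol\xi_{kn}\|^2$ outside that region. So we may take $\ell_k=\|\boldsymbol\xi_{kn}\|^2$. Then (3.2) is Lindeberg's condition for

$$
\mathbf G_n:=n^{-1/2}\sum_i\mathrm{vec}(\boldsymbol\xi_{1i}\boldsymbol\xi_{2i}'),
$$

a sum of i.i.d. vectors with total mean $\mathbf 0$ and covariance $\mathbf I_{pq}$. By affine invariance, $T_n=\|\mathbf G_n\|^2+o_P(1)$. Sufficiency follows.

Conversely, assume validity, and let $\mathbf G$ be a subsequential limit in law of $\mathbf G_n$. It is infinitely divisible and centred, with covariance at most $\mathbf I$ by Fatou's lemma. Since $\|\mathbf G\|^2$ is $\chi^2_{pq}$, this covariance has trace $pq$, hence equals $\mathbf I$, and all moments are finite. If $\Pi$ is the Lévy measure of $\mathbf G$, the formula for fourth cumulants yields

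$$
pq(pq+2)=\mathrm E\|\mathbf G\|^4=pq(pq+2)+\int\|\mathbf x\|^4\,\Pi(d\mathbf x).
$$

Thus $\Pi=0$, and $\mathbf G_n$ is asymptotically standard normal. Feller's converse to the Lindeberg theorem, applied to each coordinate, gives (3.2). □

*Proof of Proposition 1.* By (3.1), $n\mathrm E[H_{2n};nH_{2n}\ge1]\ge q$. Hence $\Lambda_n\ge n\mathrm EH_{1n}^2$, and similarly $\Lambda_n\ge n\mathrm EH_{2n}^2$. So (L) implies the conditions of Lemma 1 for both marginals.

Whenever these conditions hold for both marginals, $n\mathrm E[H_{kn};H_{kn}>1/2]\to0$. Then (L) is equivalent to (3.2) with $\ell_k=nH_{kn}$, hence to validity. This proves (i). It also reduces (ii) to the case where the test is valid and, say,

$$
(3.3)\qquad \mathrm P\big[\max_i\|\mathbf a_{1i}\|>c\big]>c
$$

for some $c>0$, along a subsequence to which we now restrict. This forces $\mathbf X_1$ to have infinite variance. We proceed in three steps.

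*Step 1: $\mathbf X_2$ has finite variance.* Both the laws and the means of $\|\mathbf W_n\|^2$ converge to those of $\chi^2_{pq}$, so this sequence is uniformly integrable.

Let $(I,J)$ maximize $\|\mathbf a_{1i}-\mathbf a_{1j}\|$. The maximum is at least $\max_i\|\mathbf a_{1i}\|$, because the $\mathbf a_{1i}$ sum to zero. Exchanging $\mathbf X_{2I}$ and $\mathbf X_{2J}$ produces a matrix $\tilde{\mathbf W}_n$ with the same law as $\mathbf W_n$, and

$$
\|\mathbf W_n-\tilde{\mathbf W}_n\|^2=\|\mathbf a_{1I}-\mathbf a_{1J}\|^2\cdot n\|\mathbf a_{2I}-\mathbf a_{2J}\|^2 .
$$

The two factors are independent, and the second is distributed as $n\|\mathbf a_{21}-\mathbf a_{22}\|^2$. By (3.3), this last sequence is uniformly integrable.

Let $\lambda$ be the largest eigenvalue of $\mathbf S_{22}$, with a unit eigenvector $\mathbf u$ chosen as a function of $\mathbf S_{22}$. The variable

$$
n\big(\mathbf u'(\mathbf a_{21}-\mathbf a_{22})\big)^2
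$$

is uniformly integrable, has mean $2n/(n-1)$ by exchangeability, and is at most $\|\mathbf X_{21}-\mathbf X_{22}\|^2/\lambda$. If $\mathbf X_2$ had infinite variance, the law of large numbers would give $\lambda\to\infty$ almost surely, which is a contradiction.

*Step 2: the limit of $\mathbf W_n$.* Standardize $\mathbf X_2$, so that $\mathbf W_n=\sum_i\mathbf a_{1i}\mathbf X_{2i}'+o_P(1)$. Reorder the $\mathbf a_{1i}$ by decreasing norm, which does not affect the law of this sum, and complete them with zeros. Then $\|\mathbf a_{1i}\|^2\le p/i$.

Along a further subsequence, $(\mathbf a_{1i})_{i\ge1}$ converges in law, in the product topology, to some $(\mathbf w_i)_{i\ge1}$ with $\sum_i\mathbf w_i\mathbf w_i'\le\mathbf I$ and $\mathrm P[\mathbf w_1\ne\mathbf 0]>0$. By Skorokhod's theorem, we may assume almost sure convergence, and condition on these arrays. Split the sum at an index $m_n\to\infty$, growing so slowly that $\sum_{i\le m_n}\|\mathbf a_{1i}-\mathbf w_i\|\to0$. Lindeberg's theorem applies to the terms with $i>m_n$. Hence $\mathbf W_n$ converges in law to

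$$
(3.4)\qquad \mathbf W:=\sum_{i\ge1}\mathbf w_i\mathbf X_{2i}'+\Big(\mathbf I-\sum_{i\ge1}\mathbf w_i\mathbf w_i'\Big)^{1/2}\mathbf N,
$$

where $\mathbf N$ is a standard normal matrix, and $(\mathbf w_i)$, $(\mathbf X_{2i})$ and $\mathbf N$ are independent. By assumption, $\|\mathbf W\|^2$ is $\chi^2_{pq}$.

*Step 3: moments.* Jensen's inequality, applied conditionally on $(\mathbf w_i)$ and $\mathbf X_{21}$, gives $\mathrm E\|\mathbf w_1\|^r\,\mathrm E\|\mathbf X_2\|^r\le\mathrm E\|\mathbf W\|^r$ for $r\ge1$. So $\mathbf X_2$ has all its moments.

Given $(\mathbf w_i)$, the matrix $\mathbf W$ is centred with identity covariance. Its cumulant tensor of order $j\ge3$ is the tensor product of $\sum_i\mathbf w_i^{\otimes j}$ with that of $\mathbf X_2$.

Let $m\ge2$, and suppose that the cumulants of $\mathbf X_2$ of orders $3,\dots,2m-2$ vanish. Only the pairings and the one-block partition then contribute to moments of order $2m$, so that

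$$
0=\mathrm E\|\mathbf W\|^{2m}-\mathrm E(\chi^2_{pq})^m=\Big(\mathrm E\|\mathbf X_2\|^{2m}-\mathrm E(\chi^2_q)^m\Big)\,\mathrm E\sum_i\|\mathbf w_i\|^{2m}.
$$

For $m=2$ the supposition is empty, so $\mathbf X_2$ is mesokurtic. If $\mathbf X_2$ is elliptical, hence spherical after standardization, its mixed moments are determined by the moments of its norm. By induction on $m$, they are all Gaussian, and so is $\mathbf X_2$. This proves (ii).

Finally, let $\mathbf X_2$ be Gaussian. By rotation invariance in $\mathbb R^n$, the conditional law of $T_n$ given the first block does not depend on that block. It is therefore the law obtained under joint normality, and the test is valid. With (i) and (ii), this proves (iii). □

Without ellipticity, "mesokurtic" cannot be replaced by "Gaussian". Take $p=q=1$, and let $\mathrm P[|X_1|>x]$ be slowly varying. Then $\max_iX_{1i}^2/\sum_iX_{1i}^2\to1$ in probability (Darling [2]). By (2.2) and Step 2, $T_n$ converges in law to $X_2^2$ for every standardized $X_2$. Now multiply the standard normal density by $1+u$, where $u\ne0$ is odd, bounded by one, and orthogonal to $x$ under the normal law. The resulting $X_2$ is standardized and not Gaussian, but $X_2^2$ is $\chi^2_1$. The test is then valid, although (L) fails.

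*Proof of Corollary 1.* Under finite variances, all three statements hold. So assume infinite variances.

Each of the statements implies that $L$ is slowly varying. This is clear for (1.1), and for $v_n\to1$ it follows from Section 2.3. If the test is valid, (L) holds by Proposition 1(ii), and hence so does condition (a) of Lemma 1. By (2.2), $\max_i\|\mathbf X_{1i}\|^2/\sum_i\|\mathbf X_{1i}\|^2\to0$ in probability, which is equivalent to the slow variation of $L$ (O'Brien [17]).

We may thus assume $\nu=2$. By Section 2.3, the balls of radius $b_n$ form regular truncations, with bounded conditional means and conditional covariances $(1+o(1))L(b_n)\mathbf I$. Apply Lemma 2 with $\ell_k=\|\mathbf X_k\|^2/L(b_n)$. The expectation in (3.2) is $(pq+o(1))\,\mathrm E\min(1,\tau_n^2)$. So the test is valid iff $\tau_n\to0$ in probability, and this implies $v_n\to1$.

Note that $t_n=b_n^{1+o(1)}$. If $v_n\to1$, the probability that both $\rho_{kn}$ exceed $b_n^{2/3}$ tends to zero, so that $L(b_n^{2/3})\sim L(b_n)$. As $b_{n+1}\sim b_n$, we obtain $L(x^{2/3})\sim L(x)$, and (1.1) follows by iteration and monotonicity. Finally, (1.1) gives $\mathrm P[\rho_{kn}\le b_n^{1/4}]\to1$, hence $\tau_n\to0$ in probability. □

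## 4. Local powers without finite variances

As in [9], we reduce elliptical marginals to spherical ones, and consider the Konijn [13] alternatives

$$
(4.1)\qquad \begin{pmatrix}\mathbf X_{1i}\\ \mathbf X_{2i}\end{pmatrix}=(1-n^{-1/2}\delta)\begin{pmatrix}\mathbf Y_{1i}+\epsilon_n\mathbf M\mathbf Y_{2i}\\ \mathbf Y_{2i}+\epsilon_n\mathbf M'\mathbf Y_{1i}\end{pmatrix},\qquad \epsilon_n:=\frac{\delta}{\sqrt n-\delta},
$$

where $\delta\in\mathbb R$ and $\mathbf M\ne\mathbf 0$ are fixed. The following is assumed in this section and the next.

**Assumption A.** *The independent vectors $\mathbf Y_1,\mathbf Y_2$ have spherical densities $f_1,f_2$ with finite Fisher information, that is, $f_k^{1/2}\in W^{1,2}(\mathbb R^{p_k})$. They have a common scale, a tail index $\nu\in(1,2]$, and a tail factor $v$. Under (4.1), $\hat{\boldsymbol\mu}_k$ tends in probability to $\mathbf 0$, and $\hat{\boldsymbol\Sigma}_k$ to a positive multiple of $\mathbf I$.*

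The last requirement is met by Student M-estimators with a fixed number of degrees of freedom larger than one, since these are weakly continuous functionals [6]. If $v_n$ does not converge, the limits below hold along every subsequence on which it does.

Under finite variances, a common scale means equal variances. This is implicit in the efficiency formulas of [9]: for covariances $\sigma_k^2\mathbf I$, the constant $4$ in Wilks' noncentrality parameter becomes $(\sigma_1/\sigma_2+\sigma_2/\sigma_1)^2$.

Let $F_k$ be the distribution function of $\|\mathbf Y_k\|$, and $\boldsymbol\varphi_k:=-\nabla f_k/f_k$. Put $\mathbf A_k(\mathbf x):=K_k(F_k(\|\mathbf x\|))\,\mathbf x/\|\mathbf x\|$, with the value $\mathbf 0$ where $F_k(\|\mathbf x\|)\in\{0,1\}$. Define

$$
c_k:=\frac{\mathrm E[\mathbf A_k(\mathbf Y_k)'\boldsymbol\varphi_k(\mathbf Y_k)]}{p_k},\qquad
d_k:=\frac{\mathrm E[\mathbf A_k(\mathbf Y_k)'\mathbf Y_k]}{p_k},\qquad
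e_K:=\frac{(c_1d_2+d_1c_2)^2}4 .
$$

These are finite by Hölder's inequality, and $e_K$ is the expression that [9] obtains for the ARE.

**Proposition 2.** *Let Assumption A and (4.1) hold.*

*(i) The critical value of $\phi_{\mathcal N}$ tends in probability to $v\chi^2_{pq,1-\alpha}$. If $v>0$, then $T_n/v$ is asymptotically noncentral $\chi^2_{pq}$, with parameter $4\delta^2\|\mathbf M\|^2/v$. If $v=0$, then $T_n\to0$ in probability for $\delta=0$, and the power of $\phi_{\mathcal N}$ tends to one for every $\delta\ne0$.*

*(ii) We have*

$$
(4.2)\qquad \mathbf W_n^K=n^{-1/2}\sum_i\mathbf A_1(\mathbf Y_{1i})\mathbf A_2(\mathbf Y_{2i})'+\delta(c_1d_2+d_1c_2)\mathbf M+o_P(1),
$$

*so that $\|\mathbf W_n^K\|^2$ is asymptotically noncentral $\chi^2_{pq}$, with parameter $4\delta^2\|\mathbf M\|^2e_K$.*

*Consequently, $\mathrm{ARE}(\phi_K/\phi_{\mathcal N})=v\,e_K$.*

Each part rests on a lemma. Write $\mathbf U_{ki}:=\mathbf Y_{ki}/\|\mathbf Y_{ki}\|$.

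**Lemma 3.** *Let $\gamma_{ij}=\gamma_n(\|\mathbf Y_{1i}\|,\|\mathbf Y_{2j}\|)$ for some real functions $\gamma_n$, and put $\mathbf G^\pi:=\sum_i\gamma_{i\pi(i)}\mathbf U_{1i}\mathbf U_{2\pi(i)}'$. Assume that $\max_i|\gamma_{ii}|\to0$ and $\sum_i\gamma_{ii}^2\to pq\,w$ in probability, for a constant $w\ge0$. Then the law of $\mathrm{vec}\,\mathbf G^{\mathrm{id}}$ tends to $\mathcal N(\mathbf 0,w\mathbf I)$. So does, in probability, the conditional law of $\mathrm{vec}\,\mathbf G^\pi$ given the data.*

*Proof.* We have $(\mathbf G^{\mathrm{id}},\mathbf G^\pi)=\sum_i\mathbf U_{1i}\mathbf g_i'$, where $\mathbf g_i':=(\gamma_{ii}\mathbf U_{2i}',\gamma_{i\pi(i)}\mathbf U_{2\pi(i)}')$. The arrays $(\gamma_{ii})$ and $(\gamma_{i\pi(i)})$ have the same law.

Condition on $\pi$ and on all the radii. The first diagonal block of $\sum_i\mathbf g_i\mathbf g_i'$ has mean $q^{-1}\sum_i\gamma_{ii}^2\,\mathbf I$, and total variance at most $\sum_i\gamma_{ii}^4=o_P(1)$. The second diagonal block is similar. In the off-diagonal block, the $O_P(1)$ fixed points of $\pi$ contribute $o_P(1)$. Its other terms are centred, and each is correlated with at most one other, so their sum has second moment at most $2\sum_i\gamma_{ii}^2\gamma_{i\pi(i)}^2=o_P(1)$.

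Thus $\sum_i\mathbf g_i\mathbf g_i'\to pw\,\mathbf I$ and $\max_i\|\mathbf g_i\|\to0$ in probability. Lindeberg's theorem, applied conditionally on the $\mathbf g_i$, shows that $\mathbf G^{\mathrm{id}}$ and $\mathbf G^\pi$ are asymptotically independent, each with the stated limit.

We conclude as in Hoeffding [11]. If $\pi'$ is an independent copy of $\pi$, then $(\mathbf G^\pi,\mathbf G^{\pi'})$ has the law of $(\mathbf G^{\mathrm{id}},\mathbf G^\pi)$. Hence the conditional mean of any bounded continuous function of $\mathbf G^\pi$ has variance tending to zero. □

We shall use the inequality

$$
(4.3)\qquad |y^\beta-x^\beta-\beta x^{\beta-1}(y-x)|\le|y-x|^\beta,\qquad x,y\ge0,\quad 1<\beta\le2,
$$

which follows by integrating $|t^{\beta-1}-x^{\beta-1}|\le|t-x|^{\beta-1}$. Call $(x_1,\dots,x_n)$ an *equivariant* function of a sample if permuting the sample permutes the $x_i$ accordingly.

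**Lemma 4.** *Let the observations have joint density $h_n$, with $\|h_n^{1/\beta}-h_0^{1/\beta}\|_\beta=O(n^{-1/2})$ for some $\beta\in(1,2]$ and some product density $h_0$. Let $(x_i)$ and $(y_i)$ be real equivariant functions of the first and second blocks, respectively, bounded by $C\log n$. Assume that $\mathrm E|x_1|^r\to0$ and $\mathrm E|y_1|^r=O(1)$ for all $r\ge1$. Then*

$$
Q_n:=n^{-1/2}\sum_i(x_i-\bar x)(y_i-\bar y)\to0\quad\text{in quadratic mean.}
$$

*Proof.* With $\Delta_{ij}:=(x_i-x_j)(y_i-y_j)$, we have $Q_n=n^{-3/2}\sum_{i<j}\Delta_{ij}$. By exchangeability,

$$
\mathrm EQ_n^2\le\mathrm E\Delta_{12}^2+n|\mathrm E\Psi|,\qquad \Psi:=\Delta_{12}\Delta_{34}.
$$

All moments of $\Delta_{12}$ and of $\Psi$ tend to zero. It remains to show that $\mathrm E\Psi=o(1/n)$.

Let $P:=h_n\otimes h_n$ and $P_0:=h_0\otimes h_0$. Exchanging $\mathbf X_{21}$ and $\mathbf X_{22}$ changes the sign of $\Psi$, and preserves $P_0$. So $\Psi$ integrates to zero against $P_0$ in observations 1 and 2, for any fixed values of the other observations. The same is true of observations 3 and 4. Therefore

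$$
\mathrm E\Psi=\int\Psi\cdot(P-P_0)\otimes(P-P_0)\otimes h_n^{\otimes(n-4)} .
$$

Put $D:=|P^{1/\beta}-P_0^{1/\beta}|$, so that $\|D\|_\beta=O(n^{-1/2})$. By (4.3), $|P-P_0|\le\beta P^{1-1/\beta}D+D^\beta$. Hölder's inequality, with $r=\beta/(\beta-1)$, now gives

$$
|\mathrm E\Psi|\le\beta^2(\mathrm E|\Psi|^r)^{1/r}\|D\|_\beta^2+\sup|\Psi|\,\big(2\beta\|D\|_\beta^{1+\beta}+\|D\|_\beta^{2\beta}\big).
$$

The first term is $o(1/n)$. The second is $O(n^{-(1+\beta)/2}\log^4n)=o(1/n)$. □

*Proof of Proposition 2.* (i) We first check the conditions of Lemma 3 for $\gamma_n(r_1,r_2)=r_1r_2/t_n$, with $w=v$.

Suppose that $\nu=2$. We claim that

$$
(4.4)\qquad \mathrm P[\epsilon<\tau_n\le1/\epsilon]\to0\qquad\text{for all }\epsilon>0 .
$$

Under finite variances, $\tau_n\to0$ in probability. Otherwise $L_1$ is slowly varying and unbounded, so that $\sup_{x\le b_n}(L_1(Cx)-L_1(x))/L_1(b_n)\to0$ for every $C>1$. Conditioning on $\rho_{2n}$ then gives (4.4).

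With probability tending to one, all the radii are at most $b_n$. Moreover, for $\psi\ge0$,

$$
n\,\mathrm E\big[\psi(\gamma_{11});\ \|\mathbf Y_{11}\|\le b_n,\ \|\mathbf Y_{21}\|\le b_n\big]=(pq+o(1))\,\mathrm E[\psi(\tau_n)/\tau_n^2].
$$

Take $\psi(x)=I_{[x>\epsilon]}$, $x^2I_{[x\le1]}$ and $x^4I_{[x\le1]}$. By (4.4), the limits are $0$, $pq\,v$ and $0$, respectively. The first gives $\max_i\gamma_{ii}\to0$. Chebyshev's inequality then gives $\sum_i\gamma_{ii}^2\to pq\,v$.

Suppose that $\nu<2$. Then $t_n=n^{2/\nu-1/2+o(1)}$, and $\nu(2/\nu-1/2)>1$. For $\beta<\nu$ close enough to $\nu$,

$$
\mathrm E\Big(\sum_i\gamma_{ii}^2\Big)^{\beta/2}\le nt_n^{-\beta}\,\mathrm E\|\mathbf Y_1\|^\beta\,\mathrm E\|\mathbf Y_2\|^\beta\to0,
$$

as required, since $v=0$.

Next, let $\mathbf D_k$ be the sample covariance matrix of the $\mathbf Y_{ki}$, divided by $L(b_n)$. If $\nu=2$, then $\mathbf D_k\to\mathbf I$ in probability, by the law of large numbers or by the truncation used for Corollary 1.

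If $\nu<2$, both $\mathbf D_k$ and $\mathbf D_k^{-1}$ are $O_P(1)$. Indeed, $n\mathrm P[\|\mathbf Y_k\|>xb_n]\to cx^{-\nu}$ with $c>0$, and $nL(xb_n)=O(b_n^2)$. Truncating at $xb_n$ with $x$ large gives $\sum_i\|\mathbf Y_{ki}\|^2=O_P(b_n^2)$. For small $x$, the observations with norm larger than $xb_n$ are numerous, and their directions are independent and uniform. With limiting probability close to one, every unit vector $\mathbf u$ then satisfies $\mathbf u'\mathbf Y_{ki}>xb_n/2$ and $\mathbf u'\mathbf Y_{kj}<-xb_n/2$ for some $i,j$. This bounds $\mathbf D_k$ from below.

In all cases, conditioning on the radii shows that $\bar{\mathbf Y}_k=O_P(b_n/n)$, so that $n\bar{\mathbf Y}_1\bar{\mathbf Y}_2'/t_n=o_P(1)$. Substituting (4.1) into the sample covariances, we obtain $\mathbf S_{kk}/L(b_n)=\mathbf D_k+o_P(1)$ and

$$
(4.5)\qquad \mathbf W_n=\mathbf D_1^{-1/2}\big(\mathbf G^{\mathrm{id}}+\delta(\mathbf D_1\mathbf M+\mathbf M\mathbf D_2)\big)\mathbf D_2^{-1/2}+o_P(1).
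$$

If the second block is permuted by $\pi$, the terms carrying a factor $\epsilon_n$ are $O_P(\epsilon_n)$, by (2.1). The permuted matrix is therefore

$$
(4.6)\qquad \mathbf W_n^\pi=\mathbf D_1^{-1/2}\mathbf G^\pi\mathbf D_2^{-1/2}+o_P(1).
$$

Since $v>0$ implies $\nu=2$, Lemma 3 yields the limit of the critical value, the limit law for $v>0$, and the null limit for $v=0$.

Finally, express $\mathbf M$ in eigenbases of $\mathbf D_1$ and $\mathbf D_2$. The shift in (4.5) multiplies each entry of $\delta\mathbf M$ by a number of the form $x+1/x\ge2$. If $v=0$, it follows that $T_n\ge4\delta^2\|\mathbf M\|^2+o_P(1)$, while the critical value tends to zero.

(ii) Fix $\beta\in(1,\nu)$. Let $\mathbf N_n:=(\mathbf I-\epsilon_n^2\mathbf M'\mathbf M)^{-1}\mathbf M'$, and put

$$
\tilde{\mathbf X}_1:=\mathbf Y_1+\epsilon_n\mathbf M\mathbf Y_2,\qquad \tilde{\mathbf X}_2:=\mathbf Y_2+\epsilon_n\mathbf N_n\tilde{\mathbf X}_1 .
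$$

For large $n$, each $\mathbf X_k$ is a nonrandom invertible linear image of $\tilde{\mathbf X}_k$. So the $\hat{\mathbf A}_{ki}$ are equivariant functions of the $\tilde{\mathbf X}_{ki}$. The density of $(\tilde{\mathbf X}_1,\tilde{\mathbf X}_2)$ is $h_n=\mathcal T_2\mathcal T_1h_0$, where $h_0:=f_1\otimes f_2$ and

$$
\mathcal T_1u(\mathbf x_1,\mathbf x_2):=u(\mathbf x_1-\epsilon_n\mathbf M\mathbf x_2,\mathbf x_2),\qquad 
\mathcal T_2u(\mathbf x_1,\mathbf x_2):=u(\mathbf x_1,\mathbf x_2-\epsilon_n\mathbf N_n\mathbf x_1).
$$

These operators are isometries of $L^\beta$, and tend strongly to the identity.

Finite information implies $f_k^{1/\beta}\in W^{1,\beta}$, so that the translates of $f_k^{1/\beta}$ are Lipschitz and differentiable in $L^\beta$. As $\mathrm E\|\mathbf Y_k\|^\beta<\infty$, dominated convergence gives the limits of $(\mathcal T_ku-u)/\epsilon_n$ for $u=h_0^{1/\beta}$. Writing $\mathcal T_2\mathcal T_1u-u=\mathcal T_2(\mathcal T_1u-u)+(\mathcal T_2u-u)$, we get

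$$
\sqrt n\,(h_n^{1/\beta}-h_0^{1/\beta})\to\frac\delta\beta\,s\,h_0^{1/\beta}\ \text{ in }L^\beta,\qquad s:=\boldsymbol\varphi_1(\mathbf x_1)'\mathbf M\mathbf x_2+\mathbf x_1'\mathbf M\boldsymbol\varphi_2(\mathbf x_2).
$$

By (4.3) and Hölder's inequality, $\|h_n-h_0\|_1=O(n^{-1/2})$, and

$$
(4.7)\qquad \sqrt n\int g_n(h_n-h_0)\to\delta\int g\,s\,h_0
$$

whenever $g_n$ is bounded by a power of $\log n$ and tends to $g$ in $L^r(h_0)$ for every finite $r$.

Let $\mathbf A_k^{(n)}(\mathbf x):=\mathbf A_k(\mathbf x)I_{[F_k(\|\mathbf x\|)\le1-1/n]}$. Both $\hat{\mathbf A}_{k1}$ and $\mathbf A_k^{(n)}(\tilde{\mathbf X}_{k1})$ are bounded by $C\log n$, and have bounded moments of every order. For the former, this follows from exchangeability and the growth condition on $K_k$. For the latter, it follows from the bound on $\|h_n-h_0\|_1$.

Both also tend in probability to $\mathbf A_k(\mathbf Y_{k1})$. Indeed, up to a constant scale factor, $\mathbf Z_{k1}\to\mathbf Y_{k1}$ in probability. By exchangeability and the continuity of $F_k$, the empirical distribution function of the rescaled $\|\mathbf Z_{ki}\|$ then tends uniformly to $F_k$, in probability. Moreover, $\mathbf A_k$ is almost surely continuous at $\mathbf Y_{k1}$.

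Apply Lemma 4 entrywise, once for each block. This allows us to replace $\hat{\mathbf A}_{ki}$ by $\mathbf A_k^{(n)}(\tilde{\mathbf X}_{ki})$ in $\mathbf W_n^K$. The new scores are centred under $h_0$. By (4.7), their averages are $O_P(n^{-1/2})$, so the centring can be dropped.

It remains to consider

$$
n^{-1/2}\sum_i\Big(\mathbf A_1^{(n)}(\tilde{\mathbf X}_{1i})\mathbf A_2^{(n)}(\tilde{\mathbf X}_{2i})'-\mathbf A_1(\mathbf Y_{1i})\mathbf A_2(\mathbf Y_{2i})'\Big).
$$

The summands are i.i.d., with variance tending to zero. By (4.7), the mean tends to $\delta\,\mathrm E[\mathbf A_1\mathbf A_2's]$. By sphericity, $\mathrm E[\mathbf A_k\boldsymbol\varphi_k']=c_k\mathbf I$ and $\mathrm E[\mathbf A_k\mathbf Y_k']=d_k\mathbf I$, so this limit is $\delta(c_1d_2+d_1c_2)\mathbf M$. This proves (4.2). The limit law follows from $\mathrm E[\mathbf A_k\mathbf A_k']=\mathbf I$. □

## 5. Chernoff-Savage and Hodges-Lehmann results

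Let $z_k$ be the first positive stationary point of $\sqrt x\,J_{\sqrt{2k-1}/2}(x)$, where $J_r$ is the Bessel function of the first kind. Under finite variances, Propositions 1 and 2 of [9] state that

$$
(5.1)\qquad e_{vdW}\ge1,\qquad e_W\ge\Omega_{p,q}:=\frac{9(2z_p^2+p-1)^2(2z_q^2+q-1)^2}{2^{10}\,pq\,z_p^2z_q^2}.
$$

The first bound is attained at standard Gaussian marginals. The second is attained when, in dimensions $k=p$ and $k=q$, the distribution function of the radius is proportional to $\sqrt x\,J_{\sqrt{2k-1}/2}(x)$ on $[0,z_k]$.

For a pair $(f_1,f_2)$ with infinite variances, define its *tail class* as the set of pairs

$$
\big((1-\eta)g_1+\eta f_1,\ (1-\eta)g_2+\eta f_2\big),\qquad 0<\eta\le1,
$$

where $g_1,g_2$ are spherical densities with finite variance and finite information.

**Proposition 3.** *Under Assumption A,*

$$
\mathrm{ARE}(\phi_{vdW}/\phi_{\mathcal N})\ge v\qquad\text{and}\qquad \mathrm{ARE}(\phi_W/\phi_{\mathcal N})\ge v\,\Omega_{p,q}.
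$$

*If the variances are infinite, $v$ is constant on the tail class of $(f_1,f_2)$, and these bounds are the infima over that class. In particular, the van der Waerden test dominates $\phi_{\mathcal N}$ throughout the class iff (1.1) holds, that is, iff Wilks' test is valid.*

Table 1 gives some values, obtained from (2.4) and Proposition 2.

TABLE 1
*Limiting size of Wilks' test at the 5% chi-square critical value, and sharp lower bounds for the AREs with respect to $\phi_{\mathcal N}$, for $p=q=1$ and infinite variances*

| Growth of $L(x)$ | Limiting size | van der Waerden | Wilcoxon |
|---|---|---|---|
| $\log\log x$ | 0.050 | 1.000 | 0.856 |
| $(\log x)^{1/2}$ | 0.027 | 0.785 | 0.672 |
| $\log x$ (Student, 2 d.f.) | 0.006 | 0.500 | 0.428 |
| $(\log x)^2$ | $2\times10^{-6}$ | 0.167 | 0.143 |
| $x^{2-\nu}$, $1<\nu<2$ | 0 | 0 | 0 |

*Proof of Proposition 3.* We begin with a continuity property. Let spherical densities $f^{(m)}$ have bounded moments of some order $\beta>1$, and let $\sqrt{f^{(m)}}\to\sqrt f$ in $W^{1,2}$. Then the associated constants $c^{(m)},d^{(m)}$ tend to $c,d$.

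Indeed, in dimension $k$,

$$
k\,d=\int_0^1K(u)F^{-1}(u)\,du,\qquad k\,c=-2\int(\mathbf A\sqrt f)'\,\nabla\sqrt f .
$$

The first expression converges by uniform integrability. In the second, $\mathbf A^{(m)}\sqrt{f^{(m)}}$ converges locally in measure to $\mathbf A\sqrt f$ on $\{f>0\}$. All these functions have the same $L^2$ norm, so the convergence holds in $L^2$.

This property applies to the renormalized densities $f(\mathbf x)e^{-\|\mathbf x\|^2/m}$. It also applies to mixtures $(1-\eta)g+\eta f$ as $\eta\to0$. For these, the square roots converge in $L^2$, and the convexity of Fisher information forces the gradients to converge strongly. Hence (5.1) extends from positive finite-variance densities to all pairs satisfying Assumption A. Proposition 2 then gives the two lower bounds.

Assume now infinite variances. Passing to another member of the tail class replaces $L_k$ by $(\eta+o(1))L_k$. If $\nu<2$, the tail factor remains zero. If $\nu=2$, then $b_n$ and $t_n$ change by asymptotically constant factors, and the distribution functions of the $\rho_{kn}$ change by $o(1)$, uniformly. By (4.4), $v$ is unchanged.

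As $\eta\to0$, the ARE therefore tends to $v\,e_K(g_1,g_2)$. For van der Waerden scores, take $g_1,g_2$ standard Gaussian.

For Wilcoxon scores, integration by parts shows that $c$ and $d$ are fixed multiples of

$$
\int F'^2+(k-1)\int\frac{FF'}{r}\qquad\text{and}\qquad\int rFF',
$$

respectively. The extremal radial density in (5.1) is bounded, and is smooth and positive on $(0,z_k)$. Multiply it by the squares of smooth cutoff functions increasing to one on $(0,z_k)$, and renormalize. This yields densities with finite information, along which $e_W\to\Omega_{p,q}$ by dominated convergence.

The last statement follows from Corollary 1. □

So the van der Waerden test no longer dominates Wilks' test. Another test does. Let $\hat v$ be the minimum of $1$ and of the permutation critical value of $T_n$ divided by $\chi^2_{pq,1-\alpha}$. Let $\check{\mathbf W}_n^{vdW}$ be the van der Waerden matrix computed from the standardized observations $\mathbf a_{ki}$, and put

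$$
\mathbf W_n^*:=\hat v\,\check{\mathbf W}_n^{vdW}+(1-\hat v)\mathbf W_n .
$$

Denote by $\phi_*$ the permutation test based on $\|\mathbf W_n^*\|^2$. It has level $\alpha$ for all $n$ and all marginals. It is block-affine-invariant, because affine maps rotate the two matrices in the same way.

**Proposition 4.** *Under Assumption A, the limiting power of $\phi_*$ against (4.1) is never smaller than that of $\phi_{\mathcal N}$. If $v>0$,*

$$
\mathrm{ARE}(\phi_*/\phi_{\mathcal N})=\frac{(v\sqrt{e_{vdW}}+1-v)^2}{1-v+v^2}\ge1,
$$

*with strict inequality for $0<v<1$. If $v=0$, both powers tend to one for every $\delta\ne0$.*

*Proof.* By Proposition 2, $\hat v\to v$ in probability. Also, $\hat v$ is unaffected by permutations of the second block. By equivariance, $\check{\mathbf W}_n^{vdW}=\mathbf O_1\mathbf W_n^{vdW}\mathbf O_2'$, with the orthogonal matrices

$$
\mathbf O_k:=(\mathbf S_{kk}^{-1/2}\hat{\boldsymbol\Sigma}_k\mathbf S_{kk}^{-1/2})^{-1/2}\,\mathbf S_{kk}^{-1/2}\hat{\boldsymbol\Sigma}_k^{1/2}.
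$$

If $v=0$, then (4.2) and (2.1) give $\mathbf W_n^*=\mathbf W_n+o_P(1)$, for both the original and the permuted data. The claim follows as in Proposition 2(i).

If $v>0$, then $\nu=2$, and $\mathbf O_k\to\mathbf I$ in probability. Apply Lemma 3 with

$$
\gamma_n(r_1,r_2):=v\,n^{-1/2}K_1(F_1(r_1))K_2(F_2(r_2))+(1-v)\,r_1r_2/t_n .
$$

We have $\max_i\gamma_{ii}\to0$ in probability. The cross term in $\sum_i\gamma_{ii}^2$ is nonnegative, with mean $2v(1-v)pq\,d_1d_2/L(b_n)$. This tends to zero, since either $v=1$ or $L$ is unbounded. So the lemma applies with

$$
w=v^2+(1-v)^2v=v(1-v+v^2).
$$

By (4.2) and (4.5),

$$
\mathbf W_n^*=\mathbf G^{\mathrm{id}}+2\delta\,(v\sqrt{e_{vdW}}+1-v)\,\mathbf M+o_P(1),
$$

where we used the fact that $c_k$ and $d_k$ are positive for van der Waerden scores. Since $\mathrm E\|\hat{\mathbf A}_{k1}-\mathbf A_k(\mathbf Y_{k1})\|^2\to0$, (2.1) and (4.6) show that the permuted version of $\mathbf W_n^*$ is $\mathbf G^\pi+o_P(1)$.

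The critical value thus tends to $w\chi^2_{pq,1-\alpha}$, and the noncentrality parameter is $4\delta^2\|\mathbf M\|^2(v\sqrt{e_{vdW}}+1-v)^2/w$. Divide by $4\delta^2\|\mathbf M\|^2/v$, and recall that $e_{vdW}\ge1$. □

## 6. Final comments

The contrast with location problems has a simple explanation. Under Konijn alternatives, each block acts both as noise and as signal for the other. An extreme observation in one block is highly informative, and the usual rank scores discard its magnitude. The chi-square critical value conceals this from Wilks' test, which becomes conservative when $v<1$. The permutation critical value does not.

Two questions remain open. Proposition 1 does not classify the exceptional pairs whose mesokurtic marginal is not elliptical; the example in Section 3 shows that such pairs exist. The efficiency results require ellipticity, a common scale and a tail index larger than one. For tail indices $\nu\le1$, the constants $d_k$ may be infinite, and a comparison would involve alternatives closer to the null than (4.1).
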